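\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cX}{\mathcal X}
\newcommand{\one}{\mathbf 1}
\newcommand{\graft}{\textsf{GRAFT}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Diag}{Diag}

\title{The Price of Staying Sparse:\\ Optimal Rates for Feature Agglomeration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feature agglomeration reduces dimension by summing features within clusters. Unlike PCA, it never makes a sparse vector denser. We determine what this property costs when all linear models are to be preserved. Suppose each data point has at most $q$ non-zero features and the eigenvalues of the co-occurrence matrix satisfy $\lambda_j\le j^{-\alpha}$, where $1/5<\alpha<1$. PCA to $K$ dimensions then has worst-case squared distortion of order $K^{-\alpha}$. For $q\le2^{\sqrt K}$, we show that the best non-densifying linear map has worst-case squared distortion
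\[
\Theta\Big(K^{-\alpha}\min\big\{\sqrt q,\ (K/\log K)^{\alpha}\big\}^{1-\alpha}\Big),
\]
however many features there are. Plain, unweighted sums attain this rate, and the clusters can be found deterministically in polynomial time. In the sparse regime, agglomeration loses only the square root of the factor lost by feature selection. Random projections and equal-sized clusters achieve no decay in $K$ at all. For data with no sparsity constraint, we also determine the optimal distortion for every prescribed spectrum.
\end{abstract}

\section{Introduction}
Learning problems with millions of features and labels are tractable largely because each data point has few non-zero features. PCA and dense random projections destroy this sparsity. Jalan and Kar \cite{JK} therefore proposed to accelerate extreme classification by \emph{agglomerating} features, that is, clustering them and replacing each cluster by its sum. They showed that every linear model on the original features is approximated by one on the sums, with an error controlled by the $K$-means cost of the clustering. This leaves four questions open.

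\medskip
1) \textbf{Dimension}: the $K$-means cost is at least the tail sum $\sum_{j>K}\lambda_j$ of the spectrum. When the spectrum decays slowly, this grows polynomially with the number $d$ of features. Can the distortion be bounded independently of $d$?

2) \textbf{Densification}: how much accuracy must \emph{any} map give up, relative to PCA, in order to keep sparse vectors sparse?

3) \textbf{Design}: are plain sums the right choice? One could also use weights and signs, or simply keep $K$ features and discard the others.

4) \textbf{Data}: how do the answers depend on the sparsity of the data points?

\paragraph{Our Contributions.} We answer these questions with matching upper and lower bounds.

1) We find the optimal distortion of non-densifying maps on sparse data with a power-law spectrum (Theorem~\ref{thm:main}). It does not depend on $d$, and plain sums attain it.

2) We show that summing co-occurring features is polynomially better than selecting features. On $q$-sparse data, selection loses a factor $q^{1-\alpha}$ against PCA, whereas agglomeration loses at most $q^{(1-\alpha)/2}$ (Theorem~\ref{thm:cooc} and Proposition~\ref{prop:base}).

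3) For dense data we find the optimal distortion for every spectrum (Theorems~\ref{thm:upper} and~\ref{thm:lower}). Eigenvalue decay $j^{-\alpha}$ with $\alpha<1$ gives the rate $K^{-\alpha^2}$, up to an explicit logarithmic factor. In this range, selection and random projection give no rate at all.

4) We give one deterministic algorithm, \graft, that achieves all the upper bounds.

\section{Problem Formulation and Notation}
The data matrix is $X=[x^1,\dots,x^n]\in\R^{d\times n}$. Its \emph{co-occurrence matrix} $C=XX^\top$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, and we put $\lambda_j=0$ for $j>d$. We call $X$ \emph{$q$-sparse} if $\nnz(x^i)\le q$ for all $i$. Let $\cX(\alpha,q)$ be the set of $q$-sparse matrices, of all sizes, with $\lambda_j\le j^{-\alpha}$ for all $j$.

\paragraph{Notation.} We write $\|\cdot\|$ for the Euclidean and operator norms, $|X|$ for the entrywise absolute value, $\circ$ for the entrywise product, and $\Diag(C)$ for the diagonal part of $C$. The projection onto a set $V$ of coordinates is $\Pi_V$. Constants hidden in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $\alpha$, and are absolute where $\alpha$ does not appear.

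\paragraph{Non-densifying Maps.} A matrix $S\in\R^{K\times d}$ is \emph{non-densifying} if $\nnz(Sx)\le\nnz(x)$ for all $x$. Equivalently, each column of $S$ has at most one non-zero entry. An \emph{agglomeration} is the special case in which the rows of $S$ are the indicator vectors of a partition of $[d]$.

\paragraph{Distortion.} We measure how well $S$ preserves all linear models at once:
\[
\dist(X,S)=\max_{\|w\|\le1}\ \min_{\tilde w\in\R^K}\ \sum_{i=1}^n\big(w^\top x^i-\tilde w^\top Sx^i\big)^2 .
\]
Thus, for every $w$ there is a $\tilde w$ such that, for every $L$-Lipschitz loss, the two vectors of losses on the data differ by at most $L\|w\|\sqrt{\dist(X,S)}$ in Euclidean norm. This is the quantity bounded in \cite[Theorem 2]{JK}. We use four elementary properties.

\begin{itemize}
\item[(P1)] We have
\[
\dist(X,S)=\max\{\|Xv\|^2:\|v\|\le1,\ SXv=0\}=\|C-CS^\top(SCS^\top)^+SC\|.
\]
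The distortion increases with $C$ in the semidefinite order, and decreases as the row space of $S$ grows. Its minimum over all $K\times d$ matrices is $\lambda_{K+1}$, attained by PCA.
\item[(P2)] If the features are split into groups that are mapped separately, the distortion is at most the sum of the groups' distortions. This follows from (P1). By interlacing, the $j$th eigenvalue of each group is at most $\lambda_j$.
\item[(P3)] If $X$ is $q$-sparse, then $\||X|\|^2\le q\max_jC_{jj}$, by Cauchy--Schwarz in each column. In particular, $\dist(X,S)\le q\max_jC_{jj}$ for every $S$.
\item[(P4)] If $C\succeq\eta I+uu^\top$ with $\eta>0$, and $P$ projects onto the row space of $S$, then
\[
\dist(X,S)\ge\frac{\|u\|^2-\|Pu\|^2}{1+\|Pu\|^2/\eta}.
\]
To see this, apply (P1) to the matrix $[u,\sqrt\eta I]$ and the direction $v=(1,-Pu/\sqrt\eta)$.
\end{itemize}

\section{Related Works}
\paragraph{Feature Clustering.} Word clustering has long been used in text classification \cite{DMK}, and Yan and Bien \cite{YB} show that summing rare features can help regression. The closest work is \cite{JK}, from which we take the problem and the idea of grouping features that co-occur. Its guarantee, squared and maximized over unit $w$, equals the $K$-means cost. For $\lambda_j=j^{-\alpha}$ with $\alpha<1$ and $d\ge2K$, this is $\Omega(d^{1-\alpha})$.

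\paragraph{Selection and Random Projection.} Selecting $O(K)$ features gives distortion $O((1+d/K)\lambda_{K+1})$, which is optimal for selection \cite{BDM}. Both selection and Gaussian projection also achieve $O(\lambda_{K+1}+K^{-1}\sum_{j>K}\lambda_j)$ \cite{CNW}. These are the strongest earlier spectral-norm guarantees for non-densifying maps that we know of. They match PCA when $\alpha>1$, but diverge with $d$ when $\alpha\le1$. For spectra that are not summable, Gaussian measurements are useless as $d\to\infty$ \cite{HKNPU}, and point evaluations can converge arbitrarily slowly \cite{HNV}.

\paragraph{Hashing and Sparse Encoders.} Feature hashing \cite{WDLSA} is non-densifying but ignores the data. Learned hash functions \cite{IVY,LLLVW} and encoders with sparse rows \cite{MB} have guarantees in the Frobenius norm. The covariance loss of \cite{BSV,JSS} compares points with their cluster means, whereas our reconstruction may use all the cluster sums.

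\paragraph{Techniques.} Our potentials follow the barrier method of Batson, Spielman and Srivastava \cite{BSS}, with updates of higher rank as in \cite{CHS}. We also use pipage rounding \cite{AS}. Taking test vectors from $X$ and $XX^\top$ resembles the power iterations of \cite{HMT}. The exchange of entropy for correlation in Lemma~\ref{lem:inertia} was suggested by Eldan's work on mean-field approximation \cite{Eld}. Theorem~\ref{thm:lower} is a counting argument in the style of Gluskin \cite{Glu}.

\section{Greedy Residual Agglomeration}\label{sec:method}
Scale $X$ so that the target distortion is $1$, and put $\bar C=C(I+C)^{-1}$. Fix
\[
\kappa=2^{-8},\qquad c_0=2^{-16},\qquad c_1=520 .
\]
Let $U\in\R^{d\times k}$ hold the orthonormal eigenvectors of $\bar C$ with eigenvalues above $\kappa$, and let $U_j\in\R^k$ be its $j$th row. If $k=0$ then $\|C\|<1$ and any partition will do, so we assume $k\ge1$.

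\paragraph{\graft: Greedy Residual Agglomeration of FeaTures.} The algorithm keeps a residual $R$, which is the part of $\bar C$ not yet explained, and a set $V$ of unused features. Each round looks for one combination of features that explains some of the residual. Features carry prices, which prevent any important direction from being used up too early.

A \emph{query} consists of a set $V\subseteq[d]$, a matrix $\Xi=\Pi_V\Xi\Pi_V\succeq0$ and prices $\pi\in\R_{\ge0}^d$, such that
\[
\operatorname{rank}\Xi\le k,\qquad \tr\Xi\le1,\qquad \tr(\Xi\bar C)\ge c_0,\qquad \textstyle\sum_j\pi_j\le c_1K .
\]
Since $\bar C\preceq I$, a query also has $\tr\Xi\ge c_0$. An \emph{answer} is a vector $\xi$ supported in $V$ such that
\[
\xi^\top(\Xi-\bar C/K)\xi>0,\qquad\text{and either }\nnz(\xi)=1\text{ or }\textstyle\sum_{j\in\supp\xi}\pi_j\le1 .
\]

\medskip\noindent\textbf{Algorithm 1} (\graft). Start with $R=\bar C$ and $V=[d]$. Put $b_t=\frac18+\frac{t}{512K}$. For $t=0,1,\dots$:
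\begin{enumerate}
\item Let $M=U^\top RU$, and let $\tau>\|M\|$ solve $\tr(\tau I-M)^{-1}=16k$. Stop if $\tau\le1/4$.
\item Put $W=(\tau I-M)^{-1}$ and $\Xi=\Pi_VRUW^2U^\top R\,\Pi_V/\tr W^2$.
\item Put $B=\sum_{j\notin V}U_jU_j^\top$, $N=(b_{t+1}I-B)^{-1}$ and $\pi_j=U_j^\top(512KN^2/\tr N^2+N)U_j$.
\item Obtain an answer $\xi$ to $(V,\Xi,\pi)$. Replace $R$ by $R-R\xi\xi^\top R/(\xi^\top R\xi)$. If $\nnz(\xi)>1$, remove $\supp\xi$ from $V$.
\end{enumerate}
On stopping, each feature that occurred as a one-feature answer becomes its own cluster. The remaining support of each other answer is split into clusters on which that answer is constant. All other features form one last cluster.

\paragraph{Three Ways to Answer.} Frequent features are used \emph{singly}. Rare features are grouped by \emph{co-occurrence}: we thin out a data point, or a column of $C$, until its price is affordable. When data points are too dense for this to help, we use a \emph{spectral} search, which needs only that $\Xi$ has low rank.

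\paragraph{Time Complexity.} Every routine is deterministic. Each takes polynomially many arithmetic operations and eigenvalue computations, which we treat as exact.

\section{Performance Guarantees}\label{sec:analysis}
All proofs are in the appendices. The upper bounds rest on the following lemma.

\begin{lemma}\label{lem:loop}
Suppose $k\le K$. Then each triple $(V,\Xi,\pi)$ formed by \graft{} is a query. If each is answered by a vector with at most $m$ distinct non-zero values, then \graft{} returns an agglomeration $S$ with at most $63Km+1$ clusters and $\dist(X,S)\le1$.
\end{lemma}

Our main result is the following.

\begin{theorem}\label{thm:main}
Let $1/5<\alpha<1$, and let $K,q\ge1$ be integers with $q\le2^{\sqrt K}$. Put
\[
\mathcal E=K^{-\alpha}\min\Big\{\sqrt q,\ \Big(\frac K{\ln(eK)}\Big)^{\alpha}\Big\}^{1-\alpha}.
\]
\begin{enumerate}
\item[(a)] For every $X\in\cX(\alpha,q)$, one can find in polynomial time an agglomeration $S$ with at most $K$ clusters and $\dist(X,S)\lesssim\mathcal E$.
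\item[(b)] There is an $X\in\cX(\alpha,q)$ such that every non-densifying $S$ with $K$ rows has $\dist(X,S)\gtrsim\mathcal E$.
\end{enumerate}
Part (b) holds for all $\alpha\in(0,1)$ and all $q$. Part (a) holds for all $\alpha\in(0,1)$ when the second term attains the minimum.
\end{theorem}

The two terms come from two guarantees that assume no power law. The first exploits sparsity.

\begin{theorem}\label{thm:cooc}
There is an absolute constant $\theta>0$ with the following property. Let $X$ be $q$-sparse, $r\in\{1,2\}$ and $\varepsilon>0$. Suppose that
\[
\max_jC_{jj}\le\theta\varepsilon q^{-r/(r+1)}\qquad\text{and}\qquad\sum_j(\lambda_j/\varepsilon)^r\min\{1,\lambda_j/\varepsilon\}\le\theta K .
\]
Then \graft{} finds an agglomeration with $O(K\ln(2+d/K))$ clusters and distortion at most $\varepsilon$.
\end{theorem}

The second applies to all data, and is optimal for each spectrum separately. For $\Lambda>0$ define
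\[
\rho(K,\Lambda)=\min_{0\le k\le K}\Big[\lambda_{k+1}+\frac1K\sum_{j=k+1}^{k+\lceil kK/\Lambda\rceil}\lambda_j\Big].
\]

\begin{theorem}\label{thm:upper}
For every $X$ and $K\ge1$, \graft{} finds an agglomeration with $O(K)$ clusters and distortion $O(\rho(K,\Lambda))$, where $\Lambda=\ln(1+K/\log_2(2d))$.
\end{theorem}

\begin{theorem}\label{thm:lower}
For every $\lambda_1\ge\dots\ge\lambda_d\ge0$ and $K\ge1$, there is an $X$ with this spectrum such that every non-densifying $S$ with $K$ rows has $\dist(X,S)\gtrsim\rho(2K,\ln(eK))$.
\end{theorem}

\paragraph{Plain Sums Suffice.} If $\log_2(2d)\le\sqrt K$, then $\Lambda\ge\frac13\ln(eK)$ and so $\rho(K,\Lambda)\le3\rho(K,\ln(eK))$. Theorems~\ref{thm:upper} and~\ref{thm:lower} then agree up to constant factors in the distortion and in $K$. The upper bounds use only the coefficient $1$, while the lower bounds allow arbitrary real weights.

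\paragraph{A Truncated Tail.} The bound for selection sums the entire tail of the spectrum. The bound for agglomeration sums only about $kK/\log K$ terms of it. For $\lambda_j=j^{-\alpha}$ with $\alpha<1$, balancing the two terms of $\rho$ gives $K^{-\alpha^2}(\log K)^{-\alpha(1-\alpha)}$.

\paragraph{Why a Square Root.} Features with $C_{jj}\le\varepsilon/q$ are harmless by (P3), so selection must attend to all features above this level. Theorem~\ref{thm:cooc} with $r=1$ handles features up to the much higher level $\varepsilon/\sqrt q$ by summing them. Only those above that level need to be selected.

\section{Comparison with Other Methods}
\begin{proposition}\label{prop:base}
Let $0<\alpha<1$.
\begin{enumerate}
\item[(a)] The worst-case distortion on $\cX(\alpha,q)$ of the best selection of $K$ features has order $\min\{1,K^{-\alpha}q^{1-\alpha}\}$.
\item[(b)] Let $d\ge8K$. For every random $S\in\R^{K\times d}$ chosen independently of the data, some $X\in\cX(\alpha,1)$ has $\dist(X,S)\gtrsim\min\{1,d^{1-\alpha}/K\}$ with probability at least $3/4$. On the same $X$, this bound holds for every agglomeration whose clusters all have at least $d/(4K)$ features.
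\end{enumerate}
\end{proposition}

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Method & Non-densifying & Worst-case distortion\\
\midrule
PCA & no & $K^{-\alpha}$\\
\graft, and the best non-densifying map & yes & $K^{-\alpha}\min\{\sqrt q,(K/\log K)^\alpha\}^{1-\alpha}$\\
Best feature selection & yes & $\min\{1,K^{-\alpha}q^{1-\alpha}\}$\\
Best equal-sized agglomeration & yes & $1$\\
Any data-independent map & either & $1$\\
\bottomrule
\end{tabular}
\caption{Orders of magnitude on $\cX(\alpha,q)$, for $1/5<\alpha<1$, $q\le2^{\sqrt K}$ and unrestricted $d$.}
\end{table}

\paragraph{The Role of Balance.} An upper limit on cluster sizes is free. Cutting clusters into pieces of size at most $\lceil d/K\rceil$ adds at most $K$ clusters and cannot increase the distortion. A lower limit, as imposed by the balanced trees of \cite{JK}, rules out any decay once $K\le d^{1-\alpha}$. This concerns strong compression, and says nothing against the mild setting $K=d/8$ used in their experiments.

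\paragraph{Limitations.} We do not know whether the $\sqrt q$ term is the true rate for $\alpha\le1/5$. Like the guarantee of \cite{JK}, ours concerns the given data and does not bound $\|\tilde w\|$. Our constants are large, \graft{} does not run in near-linear time, and we report no experiments.

\appendix
\section{Algorithmic Details from \S\ref{sec:method}}

\subsection{The Outer Loop: Proof of Lemma~\ref{lem:loop}}
Throughout, $0\preceq R\preceq\bar C\preceq I$. We check the first three points below by induction over the rounds $t<64K$. The third shows that no further rounds occur.

\paragraph{Prices preserve the unused features.} We claim that $B\prec b_tI$ and $\tr(b_tI-B)^{-1}\le8k$ at the start of round $t$. This holds for $t=0$. Put $\delta=1/(512K)$. The invariant gives $\sum_j\pi_j=1/\delta+\tr N\le c_1K$.

Let $E$ be the increment of $B$ in this round, and put $s=\tr(NE)$. If $E=0$ the invariant persists. Otherwise the price constraint gives
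\[
1-s\ge\frac{\tr(N^2E)}{\delta\tr N^2}>0 .
\]
The matrix $Y=N^{1/2}EN^{1/2}$ has norm at most $s<1$. Hence $B+E\prec b_{t+1}I$ and $(I-Y)^{-1}\preceq I+Y/(1-s)$. It follows that
\[
\tr(b_{t+1}I-B-E)^{-1}\le\tr N+\frac{\tr(N^2E)}{1-s}\le\tr N+\delta\tr N^2\le\tr(b_tI-B)^{-1},
\]
where the last step uses $1/x+\delta/x^2\le1/(x-\delta)$. This proves the claim. In particular, $U^\top\Pi_VU=I-B\succeq\frac34I$.

\paragraph{Each triple is a query.} Only $\tr(\Xi\bar C)\ge c_0$ needs an argument. Let $M$ have eigenvalues $\mu_i$ and orthonormal eigenvectors $a_i$. Put $w_i=1/(\tau-\mu_i)$ and $\nu_i=w_i^2/\sum_lw_l^2$. Then $\Xi=\sum_i\nu_ig_ig_i^\top$ with $g_i=\Pi_VRUa_i$.

Write $RUa_i=\mu_iUa_i+f_i$ with $f_i=(I-UU^\top)RUa_i$. We have $\|f_i\|\le\|(I-UU^\top)R^{1/2}\|\le\sqrt\kappa=\frac1{16}$, so $\|U^\top g_i\|\ge\frac34\mu_i-\frac1{16}$. Since $\sum_iw_i=16k$ and $\tau>\frac14$, Cauchy--Schwarz gives
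\[
\sum_i\nu_i\mu_i=\tau-\frac{\sum_iw_i}{\sum_iw_i^2}\ge\tau-\frac1{16}\ge\frac3{16}.
\]
Thus $\sum_i\nu_i\|U^\top g_i\|\ge\frac5{64}>\frac1{16}$. As $\bar C\succeq\kappa UU^\top$, Jensen's inequality gives $\tr(\Xi\bar C)\ge\kappa/256=c_0$.

\paragraph{There are at most $63K$ rounds.} An answer has $\xi^\top\Xi\xi>0$, so $R\xi\ne0$ and the update is defined. It replaces $M$ by $M'=M-yy^\top$, where $y=U^\top R\xi/\sqrt{\xi^\top R\xi}$. Since $\xi$ is supported in $V$,
\[
\frac{y^\top W^2y}{\tr W^2}=\frac{\xi^\top\Xi\xi}{\xi^\top R\xi}\ge\frac{\xi^\top\Xi\xi}{\xi^\top\bar C\xi}>\frac1K .
\]
Put $a=y^\top Wy$ and $W'=(\tau I-M')^{-1}\preceq W$. The number $\tau$ starts at most $17/16$, stays positive, and never increases.

Suppose $a\le1$. The Sherman--Morrison formula gives $\tr W'\le16k-\tr W^2/(2K)$. With $\sigma=1/(32K)$ we have $\sigma\|W'\|\le\frac12$. Therefore
\[
\tr\big((\tau-\sigma)I-M'\big)^{-1}\le\tr W'+2\sigma\tr W'^2\le16k .
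\]
So $\tau$ drops by at least $\sigma$, which can happen at most $34K$ times.

For the other rounds, consider $\Psi=\ln\det(\tau I-M)-16k\tau$. Replacing $M$ by $M'$ adds $\ln(1+a)$ to $\Psi$. Lowering $\tau$ to its new value does not decrease $\Psi$, because $\partial\Psi/\partial\tau=\tr(\tau I-M')^{-1}-16k\le0$ along the way. Initially $\Psi\ge-k\ln16-17k>-20k$, by the AM--GM inequality. Always $\Psi\le k(\ln\tau-16\tau)<0$. So fewer than $20k/\ln2<29K$ rounds have $a>1$.

\paragraph{The output.} On stopping, $\|R\|\le\|M\|+\kappa\le\frac12$. Answers with more than one feature have disjoint supports, so the output is a partition with the stated number of clusters. Every answer lies in the row space of $S$.

Put $\bar X=X(I+X^\top X)^{-1/2}$, so that $\bar X\bar X^\top=\bar C$. The updates give $R=\bar X(I-P)\bar X^\top$, where $P$ projects onto the span of the vectors $\bar X^\top\xi$ over all answers $\xi$. Hence $\dist(\bar X,S)\le\frac12$. If $SXv=0$, apply (P1) to $\bar X$ and the vector $(I+X^\top X)^{1/2}v$. This gives $\|Xv\|^2\le\frac12(\|v\|^2+\|Xv\|^2)$, so $\dist(X,S)\le1$.\qed

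\subsection{Answering with Single Features}
The following bound is known \cite{CNW}. We derive it from Lemma~\ref{lem:loop} for completeness.

\begin{lemma}\label{lem:single}
One can select $63K$ features with distortion at most $2\tr C/(c_0K)$.
\end{lemma}
\begin{proof}
Scale so that $\tr C=c_0K/2$. Then $k\le\tr C/\kappa\le K$. Every query has $\sum_{j\in V}(\Xi_{jj}-\bar C_{jj}/K)\ge c_0/2$, so some single feature answers it. The proof of Lemma~\ref{lem:loop} uses only the span of the answers, so the last cluster is not needed.
\end{proof}

\subsection{The Spectral Search}
\begin{lemma}\label{lem:inertia}
Let $H$ be a symmetric $m\times m$ matrix with at most $k$ positive eigenvalues and with all $H_{jj}\ge h>0$. Let $0<p\le\frac14$ and $\gamma=\min\{\frac12,\frac{\ln(1/p)}{128k}\}$. In time polynomial in $m$ and $1/p$, one can find a non-zero $\xi\in\{0,\pm1\}^m$ with
\[
\nnz(\xi)\le\lceil2pm\rceil\qquad\text{and}\qquad\xi^\top H\xi\ge\gamma pmh\|\xi\|^2 .
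\]
\end{lemma}
\begin{proof}
Assume $h=1$. Put $\mu=2pm$, $\beta=\mu/(64k)$ and
\[
A=\begin{pmatrix}H&-H\\-H&H\end{pmatrix}-\tfrac12\one\one^\top .
\]
This matrix has at most $k$ positive eigenvalues, and its diagonal entries are at least $\frac12$. Let $\varphi$ be the binary entropy in nats. For $z\in[0,1]^{2m}$ define
\[
G(z)=(z-p\one)^\top A(z-p\one),\qquad F(z)=G(z)+\beta\sum_j\varphi(z_j).
\]
Starting from $z=p\one$, we increase $F$ until $G(z)\ge G_*:=\frac12\beta\mu\ln(1/p)$. Note that $G_*\ge\gamma\mu^2$.

\emph{Ascent.} Suppose $G(z)<G_*$. Put $v_j=z_j(1-z_j)$, and call $j$ active if $v_j\ge p/16$. We claim that the active $v_j$ sum to at least $\mu/16$. If not, then $\sum_jv_j\le\mu/8$, so the numbers $\min\{z_j,1-z_j\}\le2v_j$ have mean at most $p/4$. From $F(z)\ge F(p\one)$ and the concavity of $\varphi$ we then get
\[
G(z)\ge2m\beta\big(\varphi(p)-\varphi(p/4)\big)\ge\tfrac34\beta\mu\ln\tfrac{1-p}p\ge G_*,
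\]
a contradiction.

The matrix $(\sqrt{v_iv_j}A_{ij})$ on the active coordinates therefore has trace at least $\mu/32=2k\beta$. It has at most $k$ positive eigenvalues, so it has a unit eigenvector $a$ with eigenvalue at least $2\beta$. Put $\delta_j=\sqrt{pv_j}\,a_j/8$ on active coordinates and $\delta_j=0$ elsewhere. Then $|\delta_j|\le v_j/2$, so $\varphi''\ge-2/v_j$ between $z_j-\delta_j$ and $z_j+\delta_j$. Consequently
\[
\tfrac12\big(F(z+\delta)+F(z-\delta)\big)-F(z)\ge\tfrac p{64}(2\beta-\beta).
\]
Move to the better of the two points. While $G<G_*$ we have $0\le F\le G_*+2m\beta\ln2\le2m\beta$. So the ascent ends after $O(m/p)$ steps.

\emph{Rounding.} The function $G$ is convex in each coordinate, so we can round $z$ to $b=(b^+,b^-)\in\{0,1\}^{2m}$ without decreasing it. Put $\xi=b^+-b^-$. Since $G(b)=\xi^\top H\xi-\frac12(\nnz(b)-\mu)^2$ and $\nnz(\xi)\le\nnz(b)$,
\[
\xi^\top H\xi\ge\gamma\big(\mu^2+(\nnz(b)-\mu)^2\big)\ge\tfrac\gamma2\max\{\nnz(\xi),\mu\}^2 .
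\]
If $\nnz(\xi)\le\lceil\mu\rceil$, we are done.

Otherwise put $s=\nnz(\xi)\ge2$ and $Q(\xi)=\xi^\top H\xi-\frac\gamma2\nnz(\xi)^2\ge0$. Summing $Q$ over the $s$ vectors obtained by zeroing one entry of $\xi$ gives
\[
(s-2)Q(\xi)+\sum_{j\in\supp\xi}(H_{jj}-\gamma/2)\ge0 .
\]
So one of them still has $Q\ge0$. Repeat until $\nnz(\xi)=\lceil\mu\rceil$. Then $\xi^\top H\xi\ge\frac\gamma2\mu\|\xi\|^2$, as required.
\end{proof}

\section{Proofs of the Upper Bounds from \S\ref{sec:analysis}}

\subsection{Proof of Theorem~\ref{thm:cooc}}
Scale so that $\varepsilon=1$. We may assume $d>K$. Put $\Delta=\max_jC_{jj}$. Each of the $k$ large eigenvalues contributes at least $\kappa^3$ to the sum in the hypothesis, so $k\le K$ if $\theta\le\kappa^3$. By Lemma~\ref{lem:loop}, it suffices to answer any query with a vector that has $O(\ln(2+d/K))$ distinct values. Put $H=\Xi-\bar C/K$.

\paragraph{Expensive features.} Let $V_0=\{j\in V:\pi_j>\frac12\}$ and $V_1=V\setminus V_0$. Since $\Xi\preceq2\Pi_{V_0}\Xi\Pi_{V_0}+2\Pi_{V_1}\Xi\Pi_{V_1}$, one of the two sets has $\tr(\Pi_{V_i}\Xi\Pi_{V_i}\bar C)\ge c_0/4$. Suppose it is $V_0$. As $|V_0|\le2c_1K$ and $\bar C_{jj}\le\theta$, we get $\sum_{j\in V_0}H_{jj}\ge c_0/4-2c_1\theta>0$ for small $\theta$. A single feature then answers the query.

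\paragraph{Candidates.} Otherwise $C_1=\Pi_{V_1}C\Pi_{V_1}$ satisfies $\tr(\Xi C_1)\ge c_0/4$. Put $Z=\Pi_{V_1}X$ if $r=1$, and $Z=C_1$ if $r=2$. In both cases $ZZ^\top=C_1^r$. Cauchy--Schwarz with $\tr\Xi\le1$, and (P3), give respectively
\begin{equation}\label{eq:cand}
\tr(\Xi ZZ^\top)\ge c_0^2/16,\qquad\||Z|\|^2\le(q\Delta)^r .
\end{equation}
We now turn each non-zero column $z$ of $Z$ into an affordable vector $\xi_z$, and show that one of these is an answer.

\paragraph{Thinning a candidate.} Put $\omega_j=\sqrt{\pi_j+K/d}$, so that $\|\omega\|^2\le(c_1+1)K$. For $j\in\supp z$ define
\[
a_z=2\sum_l\omega_l|z_l|,\qquad p_j=\min\Big\{1,\frac{|z_j|}{a_z\omega_j}\Big\},\qquad g_j=\frac{z_j}{p_j}.
\]
Then $\sum_j\pi_jp_j\le\frac12$. Also $|g_j|=\max\{|z_j|,a_z\omega_j\}$ lies between $a_z\sqrt{K/d}$ and $2a_z\sqrt{d/K}$. For $t\in[0,1]^{\supp z}$ let
\[
\Psi_z(t)=(g\circ t)^\top H(g\circ t)-\frac1K\sum_j\bar C_{jj}\,g_j^2\,(3t_j-2t_j^2).
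\]
Any vector $x$ with at most two non-zero entries satisfies $x^\top\bar Cx\le2\sum_j\bar C_{jj}x_j^2$. Together with $\Xi\succeq0$, this shows that $\Psi_z$ is convex along every line on which at most two coordinates vary.

Start at $t=p$. While two coordinates are fractional, vary them with $\sum_j\pi_jt_j$ held fixed, and move to the better endpoint. Then round the last fractional coordinate, if any, in the better direction. We reach a $0/1$ vector $b$ with $\Psi_z(b)\ge\Psi_z(p)$ and $\sum_j\pi_jb_j\le\frac12+\frac12$.

Next round each non-zero entry of $y=g\circ b$ to a neighbouring signed power of two, independently and without bias. The variances are at most $y_j^2$, and $H_{jj}\ge-\bar C_{jj}/K$. So the expected value of the quadratic form is at least
\[
y^\top Hy-\frac1K\sum_j\bar C_{jj}y_j^2=\Psi_z(b).
\]
The method of conditional expectations yields a vector $\xi_z$ with $\xi_z^\top H\xi_z\ge\Psi_z(p)$. Its price is at most $1$, and it takes $O(\ln(2+d/K))$ values.

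\paragraph{Some candidate succeeds.} Considering $p_j=1$ and $p_j<1$ separately, we find $g_j^2(3p_j-2p_j^2)\le z_j^2+3a_z\omega_j|z_j|$. Summing over the columns and using \eqref{eq:cand},
\[
\sum_z\Psi_z(p)\ge\frac{c_0^2}{16}-\frac{\tr(\bar CC_1^r)+\tr(\Diag(\bar C)C_1^r)}K-\frac{3\Delta}{2K}\sum_za_z^2 .
\]
By von Neumann's trace inequality and interlacing, $\tr(\bar CC_1^r)\le\sum_j\min\{1,\lambda_j\}\lambda_j^r\le\theta K$. The same bound holds for $\Diag(\bar C)$, which is an average of conjugates of $\bar C$ by diagonal sign matrices. Finally,
\[
\Delta\sum_za_z^2=4\Delta\,\||Z|^\top\omega\|^2\le4(c_1+1)K\,q^r\Delta^{r+1}\le4(c_1+1)\theta K .
\]
Hence $\sum_z\Psi_z(p)\ge c_0^2/16-(6c_1+8)\theta$. This is positive for small $\theta$, so some $\xi_z$ is an answer.\qed

\subsection{Proof of Theorem~\ref{thm:upper}}
Let $k_*$ attain the minimum in $\rho=\rho(K,\Lambda)$. If $k_*=0$ there is nothing to prove. If $\rho=0$, then $X$ has rank at most $K$ and we select a row basis. Otherwise scale so that $\rho=\theta$, where $\theta\le c_0/8$ is a small absolute constant. Then $k\le k_*$. We run \graft{} with $K'=\lceil K/\theta\rceil$ in place of $K$, and answer every query with a vector in $\{0,\pm1\}^d$.

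Let $n_*=k_*+\lceil k_*K/\Lambda\rceil$, and let $Z$ be the part of $\bar C$ on its top $n_*$ eigenvectors. Put $\eta=\lambda_{n_*+1}$. Then $\bar C\preceq Z+\eta I$, and the definition of $\rho$ gives
\[
\tr Z\le k_*+\theta K\le2K,\qquad\eta\le\theta\min\{1,\Lambda/k\}.
\]
Given a query, put $H=\Xi-Z/K'$. Every principal submatrix of $H$ has at most $k$ positive eigenvalues. Also $H_{jj}\le1$ and $\sum_{j\in V}H_{jj}\ge c_0-2\theta\ge3c_0/4$.

Discard each $j\in V$ with $H_{jj}<c_0/(4d)$ or $H_{jj}<c_0\pi_j/(4c_1K')$. The remaining diagonal entries sum to at least $c_0/4$. They lie in at most $19J$ intervals of the form $[h,2h)$, where $J=\log_2(2d)$. So one such interval contains at least $m=\lceil c_2/(Jh)\rceil$ of them, where $c_2=c_0/152$. Apply Lemma~\ref{lem:inertia} to $m$ of these features, with
\[
x=K'/J,\qquad p=\min\{1/4,\ 1/(c_1x)\}.
\]

Suppose the resulting $\xi$ has more than one feature. Then $2pm>1$, so $\nnz(\xi)\le4pm$ and $m\le2c_2/(Jh)$. Each feature costs at most $8c_1K'h/c_0$. The total price is thus at most $(64c_2/c_0)\,c_1px\le1$.

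In all cases $\xi^\top H\xi\ge c_2\gamma px\|\xi\|^2/K'$. If $\gamma=\frac12$, then $p=1/(c_1x)$ and $\gamma px=1/(2c_1)$. If not, we use $px\ln(1/p)\ge\ln(1+x)/c_1\ge\Lambda/c_1$, which holds for either value of $p$. Therefore
\[
\xi^\top H\xi\ge\frac{c_2}{128c_1}\min\{1,\Lambda/k\}\,\frac{\|\xi\|^2}{K'}>\frac{\eta\|\xi\|^2}{K'},
\]
provided $\theta<c_2/(128c_1)$. So $\xi$ is an answer. Lemma~\ref{lem:loop} gives $O(K)$ clusters with distortion at most $1=\rho/\theta$.\qed

\subsection{Proof of Theorem~\ref{thm:main}(a)}
We attain each of the two rates with $O(K)$ clusters, using only $\ln q=O(\sqrt K)$. Dividing $K$ by a constant then proves the claim. For bounded $K$ the claim is trivial, since $\lambda_1\le1$.

Order the features so that $C_{11}\ge C_{22}\ge\cdots$. The diagonal of $C$ is majorized by its eigenvalues, so
\begin{equation}\label{eq:diag}
jC_{jj}\le\sum_{i\le j}C_{ii}\le\sum_{i\le j}i^{-\alpha}\lesssim j^{1-\alpha}.
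\end{equation}
We split the features into groups and add the distortions by (P2).

\paragraph{The second rate.} Here any $\alpha\in(0,1)$ is allowed. Put $\ell=\ln(eK)$. By (P3) and \eqref{eq:diag}, the features beyond index $\lceil Kq^{1/\alpha}\rceil$ can form one cluster at cost $O(K^{-\alpha})$. Apply Theorem~\ref{thm:upper} to the others. The logarithm of their number is $O(\sqrt K)$, so $\Lambda\gtrsim\ell$. Taking $k=\lceil K^\alpha\ell^{1-\alpha}\rceil\le K$ in the definition of $\rho$,
\[
\rho(K,\Lambda)\lesssim k^{-\alpha}+\frac{(kK/\ell)^{1-\alpha}}K\lesssim K^{-\alpha}(K/\ell)^{\alpha(1-\alpha)}.
\]

\paragraph{The first rate.} Put $s=1/\alpha\in(1,5)$, $\varepsilon_0=K^{-\alpha}q^{(1-\alpha)/2}$ and $n_\beta=\lceil Kq^{1/2+(\beta-1/2)s}\rceil$. Then $n_\beta^{-\alpha}\le\varepsilon_0q^{-\beta}$. By \eqref{eq:diag}, features beyond index $n_\beta$ have $C_{jj}\lesssim\varepsilon_0q^{-\beta}$.

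The first $n_{1/2}$ features have trace $O(K\varepsilon_0)$, so Lemma~\ref{lem:single} handles them at cost $O(\varepsilon_0)$. The features beyond $n_1$ form one cluster, at cost $O(\varepsilon_0)$ by (P3). The rest form one or two groups, with parameters as follows.
\begin{center}
\begin{tabular}{lllll}
\toprule
Case & Indices & $r$ & $\beta$ & $t$\\
\midrule
$1<s<3$ & $(n_{1/2},n_1]$ & $1$ & $1$ & any point of $(\frac{s+1}2,\min\{s,2\})$\\
$3\le s<5$ & $(n_{1/2},n_{2/3}]$ & $1$ & $2/3$ & $2$\\
 & $(n_{2/3},n_1]$ & $2$ & $1$ & any point of $(\frac{s+1}2,3)$\\
\bottomrule
\end{tabular}
\end{center}
In every row, $r\le t\le r+1$, $t<s$, and $\delta:=\frac{s-1}2-\beta(s-t)>0$. Each group has at most $n_\beta$ features, with diagonal entries $O(\varepsilon_0q^{-r/(r+1)})$. So the first hypothesis of Theorem~\ref{thm:cooc} holds with $\varepsilon=A\varepsilon_0$, for a large constant $A\ge1$. Since $x^r\min\{1,x\}\le x^t$ for $x\ge0$, the sum in the second hypothesis is at most
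\[
\sum_{j\le n_\beta}(j^{-\alpha}/\varepsilon_0)^t\lesssim n_\beta\,q^{-\beta t}\lesssim Kq^{-\delta}.
\]
We may thus apply Theorem~\ref{thm:cooc} with a parameter $K_1\asymp1+Kq^{-\delta}$. Since $n_\beta/K_1\lesssim q^{O(1)}$, it uses $O((1+Kq^{-\delta})\ln(2q))=O(K)$ clusters.\qed

\section{Proofs of the Lower Bounds}
We use three standard facts.
\begin{itemize}
\item[(G1)] Let $Z$ be an $N\times k$ matrix of independent random signs. With probability at least $1-4e^{-t^2}$, we have $\|Z\|\lesssim\sqrt N+\sqrt k+t$ and $\big|\|Zy\|-\sqrt N\big|\lesssim\sqrt k+t$ for all unit $y$ \cite[Theorems 4.4.5 and 4.6.1]{Ver}.
\item[(G2)] Let $\Gamma$ be an $N\times K$ standard Gaussian matrix, and let $0\preceq D\preceq I$. Then
\[
\E\sup_{\|y\|=1}\big|\|D^{1/2}\Gamma y\|-\sqrt{\tr D}\big|\lesssim\sqrt K .
\]
This is \cite[Theorem 11.1.5]{Ver} combined with the Gaussian Poincar\'e inequality.
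\item[(G3)] Let $\mathcal A\subseteq SO(N)$ have Haar measure at least $\frac12$. A Haar random matrix is at Frobenius distance more than $t$ from $\mathcal A$ with probability at most $2e^{-cNt^2}$, for an absolute $c>0$ \cite{MS}.
\end{itemize}

We also use a sampling step. Let $y$ have at most $n_0$ non-zero entries. Draw $q$ indices $j$ from $\supp y$, uniformly and with replacement, and let $y'$ be $\nnz(y)/q$ times the sum of the vectors $y_je_j$. Then $y'$ has at most $q$ non-zero entries, its mean is $y$, and
\begin{equation}\label{eq:sample}
yy^\top\preceq\E\,y'y'^\top\preceq yy^\top+(n_0/q)\Diag(yy^\top).
\end{equation}
If $y$ is itself random with finitely many values, then $\E\,y'y'^\top$ is the co-occurrence matrix of $q$-sparse data. Indeed, list all outcomes of $y'$, each scaled by the square root of its probability.

\subsection{Proof of Theorem~\ref{thm:main}(b)}
Let $a=\lfloor\min\{\sqrt q,(K/\ln(eK))^\alpha\}\rfloor$. We must prove a lower bound of order $a^{1-\alpha}K^{-\alpha}$. If $a$ is below a constant depending on $\alpha$, a diagonal matrix with $\lambda_j=j^{-\alpha}$ suffices, by (P1). So let $a$ be large, and put
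\[
m=\lfloor\min\{1,1/\alpha-1\}\log_2a\rfloor,\qquad k=ma,\qquad N=k\lceil a^{1/\alpha}\rceil .
\]
Note that $N/2^m\ge a^2$ and $\ln N\asymp m\asymp\ln a$.

\paragraph{A random block.} Let $Z$ be an $N\times k$ matrix of independent signs, split into $m$ submatrices $Z_1,\dots,Z_m$ of $a$ columns each. A choice $T$ of one column from each submatrix, together with a pattern $b\in\{\pm1\}^m$, defines the \emph{cell} $F(T,b)$ of rows that equal $b$ on $T$. Define
\[
\Gamma=\big(\one\one^\top+Z_1Z_1^\top/a\big)\circ\dots\circ\big(\one\one^\top+Z_mZ_m^\top/a\big)-\one\one^\top .
\]
Expanding the product and using the Schur product theorem shows that $\Gamma\succeq ZZ^\top/a$. Write $\Gamma=ZZ^\top/a+(2^m-1-m)I+E$, where $E$ has zero diagonal. With positive probability, all of the following hold.
\begin{enumerate}
\item[(i)] Every cell has at most $2N/2^m$ rows. There are $(2a)^m$ cells, and each fails with probability at most $e^{-a^2/3}$, by the Chernoff bound.
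\item[(ii)] $\frac N2I\preceq Z^\top Z\preceq2NI$. This follows from (G1), since $N/k$ is large.
\item[(iii)] For every set $F$ of rows, the submatrix $Z_F$ has $\|Z_F\|^2\lesssim k+|F|\ln N$. Use (G1) with $t^2=3|F|\ln N$ and a union bound.
\item[(iv)] $\|E\|_F\le3Nm/a$. Each off-diagonal entry has second moment $(1+1/a)^m-1-m/a\le(m/a)^2$, so Markov's inequality gives this with probability at least $8/9$.
\end{enumerate}
Fix such a $Z$.

\paragraph{Sparse data.} Choose $T,b,b'$ independently and uniformly, and put
\[
y=\frac{a2^m}{\sqrt{2N}}\big(\one_{F(T,b)}-\one_{F(T,b')}\big).
\]
A given row lies in $F(T,b)$ with probability $2^{-m}$. Rows $j$ and $l$ both lie in it with probability $4^{-m}(\Gamma_{jl}+1)$. Hence $\E\,yy^\top=(a^2/N)\Gamma$.

By (i), $y$ has at most $4N/2^m$ non-zero entries. Apply \eqref{eq:sample} with $a^2\le q$ draws. As $\Gamma_{jj}\le2^m$, this adds at most $4I$ to the second moment. Append the data points $e_1,\dots,e_N$. We obtain $q$-sparse data whose co-occurrence matrix $C_1$ satisfies
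\[
I+\frac aNZZ^\top\ \preceq\ C_1\ \preceq\ 6I+\frac aNZZ^\top+\frac{a^2}NE .
\]
By (ii), (iv) and Weyl's inequalities, for $j\le N$,
\[
\lambda_j(C_1)\lesssim1+a\cdot1[j\le2k]+am/\sqrt j\lesssim(N/j)^\alpha .
\]
For the middle term we used $(N/k)^\alpha\ge a$. For the last term it is enough to check $j=1$ and $j=N$. There, $am\le ak^\alpha\le N^\alpha$ and $am\le\sqrt N$ for large $a$, since $\alpha<1$.

Now take the direct sum of $n_0=\lceil Ka/N\rceil$ copies of these data. It has $d=n_0N$ features, and its eigenvalues satisfy $\lambda_j\lesssim(d/j)^\alpha$. The choice of $a$ gives $a^{1/\alpha}\ln a\le K$. Thus $N\lesssim Ka$, and so $Ka\le d\lesssim Ka$.

\paragraph{Every non-densifying map fails.} Let $\tilde Z$ be the direct sum of $n_0$ copies of $Z$. We may assume that the rows of $S$ are unit vectors. Their supports $F_i$ are disjoint, so $P=S^\top S$ projects onto the row space. The norm of a block-diagonal matrix is the largest norm of a block. Hence (iii) gives
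\[
\|S\tilde Z\|_F^2\lesssim\sum_i(k+|F_i|\ln N)\le Kk+d\ln N\lesssim dm .
\]
Since $\tilde Z$ has $n_0k$ columns, some unit vector $x$ has $\|S\tilde Zx\|^2\lesssim dm/(n_0k)=N/a$. Put $u=\sqrt{a/N}\,\tilde Zx$. Then $C\succeq I+uu^\top$, $\|u\|^2\ge a/2$ and $\|Pu\|^2=O(1)$. By (P4), the distortion is $\Omega(a)$.

Dividing $C$ by a constant times $d^\alpha$ puts the data in $\cX(\alpha,q)$. The distortion becomes $\Omega(a/(Ka)^\alpha)$, as required.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}
Put $\ell=\ln(eK)$ and $\rho=\rho(2K,\ell)$, and let $\theta\le\frac18$ be a small absolute constant. If $\lambda_{K+1}\ge\theta\rho$, we are done by (P1). Assume otherwise.

\paragraph{The instance.} Let $k$ be the number of eigenvalues above $\rho/2$, so that $1\le k\le K$. Put $N=\min\{d,k+\lceil2kK/\ell\rceil\}$. The definition of $\rho$ gives $\sum_{k<j\le N}\lambda_j\ge K\rho$, and hence $\sum_{K<j\le N}\lambda_j\ge K\rho/2$.

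Let $D$ be the $N\times N$ diagonal matrix with $D_{jj}=\lambda_j/(\theta\rho)$ for $j>K$, and zeros elsewhere. Then $0\preceq D\preceq I$ and $r:=\tr D\ge K/(2\theta)$. In particular $N\ge4K$. Together with $N\le2K+2kK/\ell$, this gives
\begin{equation}\label{eq:N}
N\ell\le4kK .
\end{equation}
Let $\Pi=\Pi_{[k]}$. For $Q\in SO(N)$, let $C$ be the direct sum of $Q\operatorname{diag}(\lambda_1,\dots,\lambda_N)Q^\top$ and $\operatorname{diag}(\lambda_{N+1},\dots,\lambda_d)$. Its first block dominates $Q(\frac\rho2\Pi+\theta\rho D)Q^\top$.

\paragraph{Choosing the rotation.} Consider the non-densifying $K\times N$ matrices whose entries are multiples of $N^{-2}$ in $[-1,1]$. There are at most $(K(2N^2+1))^N$ of them. By \eqref{eq:N}, $N\le4K^2$ and this number is $e^{O(kK)}$.

Call $Q'$ \emph{good} for such a matrix $S_0$ if every $e$ in the row space of $S_0$ satisfies
\[
\|\Pi Q'^\top e\|\le A\sqrt{K/N}\,\|e\|,\qquad\|D^{1/2}Q'^\top e\|\ge\tfrac12\sqrt{r/N}\,\|e\| .
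\]
For Haar random $Q'$, the rotated row space is distributed as the range of a Gaussian matrix with at most $K$ columns. Apply (G2) to $I$, $\Pi$ and $D$, and recall that $N\ge r\ge K/(2\theta)$. For a large absolute constant $A$ and small $\theta$, the good matrices have measure at least $\frac12$.

By (G3) and a union bound, there is a single $Q$ that, for every $S_0$, is within Frobenius distance $O(\sqrt{kK/N})$ of a matrix good for $S_0$. The constant here does not depend on $\theta$. Fix this $Q$, and take $X=C^{1/2}$.

\paragraph{Every non-densifying map fails.} Let $S$ be non-densifying with distortion $\varepsilon\le\rho/8$. For $w$ in the range of $Q\Pi$, choose an optimal $\tilde w$ depending linearly on $w$. Let $e(w)$ be the first $N$ coordinates of $S^\top\tilde w$. Since $DQ^\top w=0$,
\[
\tfrac\rho2\|\Pi Q^\top(w-e(w))\|^2+\theta\rho\|D^{1/2}Q^\top e(w)\|^2\le\varepsilon\|w\|^2 .
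\]
Hence $\|\Pi Q^\top e(w)\|\ge\|w\|/2$, and the vectors $e(w)$ form a $k$-dimensional space. Any orthonormal basis $Y\in\R^{N\times k}$ of this space satisfies
\begin{equation}\label{eq:Y}
\theta\rho\|D^{1/2}Q^\top Y\|_F^2\le4\varepsilon\|\Pi Q^\top Y\|_F^2 .
\end{equation}
Restrict $S$ to its first $N$ columns, normalize the non-zero rows, and round the entries to obtain some $S_0$. The rows were orthonormal before rounding. So $Y$ is within Frobenius distance $1/N$ of a matrix $Y_0$ whose columns lie in the row space of $S_0$.

Let $Q'$ be the nearby matrix that is good for $S_0$. Then $\|Q^\top Y-Q'^\top Y_0\|_F=O(\sqrt{kK/N})$ and $\sqrt k/2\le\|Y_0\|_F\le2\sqrt k$. For small $\theta$ it follows that
\[
\|\Pi Q^\top Y\|_F\lesssim\sqrt{kK/N},\qquad\|D^{1/2}Q^\top Y\|_F\ge\tfrac14\sqrt{kr/N}-O(\sqrt{kK/N})\ge\tfrac18\sqrt{kr/N}.
\]
Substituting into \eqref{eq:Y} gives $\varepsilon\gtrsim\theta\rho r/K\ge\rho/2$.\qed

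\subsection{Proof of Proposition~\ref{prop:base}}
(a) For the upper bound, apply Lemma~\ref{lem:single} to the $qK$ features with the largest $C_{jj}$, and discard the rest. By \eqref{eq:diag} and (P3), both steps cost $O(K^{-\alpha}q^{1-\alpha})$. Then divide $K$ by a constant. The bound $1$ is trivial.

For the lower bound we may assume $q^{1/\alpha-1}\le K$, by decreasing $q$. Put $M=\lceil q^{1/\alpha}\rceil$ and $u=\sqrt{q/M}\,\one\in\R^M$. Apply \eqref{eq:sample} to $u$, and append the standard basis. This gives a $q$-sparse block whose co-occurrence matrix lies between $I+uu^\top$ and $2I+uu^\top$.

Take $\lceil2Kq/M\rceil$ copies of the block. Then $d\asymp Kq$ and $\lambda_j\lesssim(d/j)^\alpha$. Some copy contains at most $M/(2q)$ selected features, and on it $\|Pu\|^2\le\frac12$. By (P4), the distortion is at least $q/3$. Dividing $C$ by a constant times $d^\alpha$ gives the claim.

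(b) Put $\eta=d^{-\alpha}$, and let $X$ be diagonal with $C=\eta I+(1-\eta)e_je_j^\top$. Then $X\in\cX(\alpha,1)$. By (P4), the stated bound holds whenever $\|Pe_j\|^2\le4K/d$. For data-independent $S$, some $j$ has $\E\|Pe_j\|^2\le K/d$, and Markov's inequality applies. For an agglomeration, $\|Pe_j\|^2$ is the reciprocal of the size of the cluster containing $j$.\qed

\end{document}
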